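# A Short Proof of the Capacity Bound for Bidirectional Associative Memories with Multiplicative Weight Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Errors in the stored weights of a neural network are often modelled as multiplicative noise. Leung, Sum and Wong considered a bidirectional associative memory (BAM) with layers of comparable sizes $n,p$ and independent, identically distributed symmetric noise $b$ of variance $\sigma_b^2$. Using a normal approximation, they argued that a given one of $m$ random pattern pairs is a fixed point with probability tending to one if $m<N/(2(1+\sigma_b^2)\log N)$, where $N=\min(n,p)$. We give a short, self-contained proof of this bound, up to and including the threshold, from Jensen's and Markov's inequalities. We assume $\mathrm{Prob}(|b|>u)=o(u^{-4}\log^2u)$, which holds whenever $b$ has a finite fourth moment. We show that the bound is false without this condition, so the proof covers every noise law in their model for which the statement is true. Under the same assumptions, we prove their error correction bound for iterated recall from randomly placed input errors.

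## 1 Introduction

An associative memory recovers a stored pattern from an imperfect copy. In Kosko's BAM [1], two layers of $n$ and $p$ neurons exchange signals through one weight matrix, which encodes $m$ *library pairs*. A pair can be recovered only if it is a fixed point of this exchange, so the first question is how large $m$ may be.

For exact weights the answer is well understood. McEliece et al. [2] obtained the capacity $n/(2\log n)$ of the Hopfield network from a large-deviation form of the normal approximation. The exponential Markov inequality gives a quicker proof when the constant is strictly below $1/2$ (see [3]). Networks on random graphs have also been treated rigorously [4].

Weights realized in hardware are not exact. Leung, Sum and Wong [5] studied a BAM with multiplicative weight noise and arrived at the bound

$$
m<\frac{N}{2(1+\sigma_b^2)\log N},\qquad N=\min(n,p). \tag{1}
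$$

Open weight faults were added in [6], and a similar noise factor was found for higher-order Hopfield networks in [7]. Both [5] and [7] treat the input of a neuron as a normal variable. For (1), this approximation is needed at $\sqrt{2\log N}$ standard deviations, with error $o(1/N)$. The central limit theorem does not provide that. Completing the argument of [5] along its own lines calls for a moderate deviation theorem for triangular arrays, and we know of no earlier complete proof of (1).

This paper avoids the approximation altogether. Once the noise is frozen, the crosstalk at a neuron is a weighted sum of independent signs. One application of Jensen's inequality bounds its tail, with the small extra factor that is needed at the threshold. Conditioning in order to expose random signs goes back to Efron [8], and the tail comparison is due to Eaton and Pinelis [9,10,11]. We prove the version we use in a few lines.

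We depart from [5] in two places.

- Finite variance is the only moment assumption in [5], and it is not enough. We prove (1) under the tail condition (4) below, and show that this condition is necessary.
- For inputs with a fraction $\rho$ of errors, [5] multiplies (1) by $1-2\rho$. Its one-pass argument actually leads to $(1-2\rho)^2$. We prove the one-pass result with the square, and the bound stated in [5] for the full iterative recall.

Section 2 describes the model. Section 3.1 contains the entire proof of (1), and Section 3.2 treats error correction. Section 4 proves the necessity of the tail condition, and Section 5 concludes.

## 2 BAM with Multiplicative Weight Noise

### 2.1 BAM

The library pairs are $(X_h,Y_h)\in\{\pm1\}^n\times\{\pm1\}^p$, $h=1,\dots,m$. They determine the matrix $W$ with entries

$$
w_{ji}=\sum_{h=1}^m y_{jh}x_{ih}.
$$

With an implemented matrix $\tilde W$, recall alternates between the layers:

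$$
Y^{(t+1)}=\operatorname{sgn}(\tilde WX^{(t)}),\qquad X^{(t+1)}=\operatorname{sgn}(\tilde W^TY^{(t+1)}). \tag{2}
$$

A neuron with zero input keeps its state. A *fixed point* is a pair that (2) leaves unchanged.

### 2.2 Multiplicative Weight Noise

The implemented weights are

$$
\tilde w_{ji}=(1+b_{ji})\,w_{ji}, \tag{3}
$$

where the $b_{ji}$ are independent copies of a symmetric random variable $b$ with variance $\sigma_b^2$. They are independent of the library, and the law of $b$ does not depend on $n$. Throughout Section 3 we assume

$$
\mathrm{Prob}(|b|>u)=o\!\left(\frac{\log^2u}{u^4}\right)\qquad(u\to\infty). \tag{4}
$$

This holds if $E[b^4]<\infty$. In particular it holds for Gaussian noise and for bounded noise such as rounding error.

## 3 Analysis of BAM with Multiplicative Weight Noise

### 3.1 Capacity

We work in the following setting.

- The dimensions tend to infinity with $p/n\to r\in(0,\infty)$. We write $N=\min(n,p)$, $L=\log N$ and $\nu=1+\sigma_b^2$.
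- All components of the library pairs are independent fair signs.
- The pair under study is $(X_1,Y_1)$, and all its components are $+1$. This loses no generality. Multiplying each coordinate by the corresponding coordinate of $(X_1,Y_1)$ commutes with (2) and preserves the joint law of the other pairs and the noise.
- "With high probability" means with probability tending to one.

Two lemmas lead to the capacity bound. The first is the Eaton–Pinelis inequality with an unoptimized constant.

**Lemma 1.** *Let $\varepsilon_k$ be finitely many independent fair signs, and let $\sum c_k^2\le1$. For $t>0$,*

$$
\mathrm{Prob}\Big(\sum c_k\varepsilon_k\ge t\Big)\le\frac7t\,e^{-t^2/2}.
$$

*Proof.* By rescaling, assume $\sum c_k^2=1$. Let $g$ be standard normal with density $\varphi$, and put $f(x)=(1+t(x-t))_+^3$. For fixed $x$, the function $\psi(v)=\frac12[f(x+\sqrt v)+f(x-\sqrt v)]$ has derivative

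$$
\psi'(v)=\frac14\int_0^1\big[f''(x+u\sqrt v)+f''(x-u\sqrt v)\big]\,du .
$$

This is nondecreasing because $f''$ is convex. So $\psi$ is convex, and Jensen's inequality gives

$$
E f(x+c_k\varepsilon_k)=\psi(c_k^2)\le E\psi(c_k^2g^2)=Ef(x+c_kg).
$$

Replace the signs one at a time by independent normal variables. Since $f\ge0$ everywhere and $f\ge1$ on $[t,\infty)$, the probability is at most

$$
Ef(g)=\frac1t\int_{-1}^\infty(1+u)^3\varphi\Big(t+\frac ut\Big)du
\le\frac{\varphi(t)}t\int_{-1}^\infty(1+u)^3e^{-u}du=\frac{6e\,\varphi(t)}t .
$$

Finally, $6e/\sqrt{2\pi}<7$. ∎

The second lemma controls one neuron. The capacity bound uses only $\lambda=1$ and $z=(1,\dots,1)$. The other values serve Section 3.2.

**Lemma 2.** *Fix $0<\lambda\le1$ and let $m\le\lambda^2N/(2\nu L)$. Uniformly in $j$ and $z\in\{\pm1\}^n$,*

$$
\mathrm{Prob}\Big(\sum_i\tilde w_{ji}z_i\le\sum_iz_i-\lambda n\Big)=o(1/N). \tag{5}
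$$

*The same holds for the columns of $\tilde W$, with $p$ in place of $n$.*

*Proof.* Write $b_i=b_{ji}$ and $a_i=1+b_i$. Then

$$
\sum_i\tilde w_{ji}z_i-\sum_iz_i=D+Z,\qquad D=\sum_iz_ib_i,\qquad Z=\sum_i\sum_{h\ge2}z_ia_i\,y_{jh}x_{ih}.
$$

For fixed $j$, the products $y_{jh}x_{ih}$ in $Z$ are independent fair signs.

*The noise.* Let $T=\sqrt{NL}$. By (4), $n\,\mathrm{Prob}(|b|>T)=o(1/N)$, so we may replace each $b_i$ by $b_i\mathbf 1\{|b_i|\le T\}$. The new variables are symmetric, and $E[a_i^2]\le\nu$. Integrating the tail (4) up to $T$ gives

$$
E[b_i^4]=O(L^3),\qquad E[b_i^8]=o(T^4L^2)=o(N^2L^4).
$$

Put $\Delta=\frac1n\big|\sum_i(a_i^2-E[a_i^2])\big|$. A sum of $n$ independent copies of a centred variable $\xi$ has fourth moment at most $nE[\xi^4]+3n^2E[\xi^2]^2$. Therefore

$$
E[D^4]=O(N^2),\qquad E[\Delta^4]=o(L^4/N). \tag{6}
$$

By Markov's inequality, $D<-n/L$ has probability $O(L^4/N^2)$, and we discard this event.

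*The signs.* Now freeze the noise. The event in (5) forces $-Z\ge(\lambda-1/L)n$, and the squared coefficients of $Z$ sum to at most $m\nu n(1+\Delta)$. For large $N$, Lemma 1 bounds the conditional probability by $7e^{-t^2/2}/t$, where

$$
\frac{t^2}2=\frac{L\,(1-1/(\lambda L))^2}{1+\Delta}.
$$

- If $\Delta\le1/L$, then $t^2/2\ge L-3/\lambda$, so the probability is $O(1/(N\sqrt L))$.
- If $\Delta>1/L$, put $\eta=\Delta/L>1/L^2$. For $\eta<1$ we have $t^{-2}\le1/L+\eta\le2\sqrt\eta$, so the probability is $O(t^{-16})=O(\eta^4)$. For $\eta\ge1$ it is trivially at most $\eta^4$.

Averaging over the noise gives $O(1/(N\sqrt L))+O(E[\Delta^4]/L^4)$, which is $o(1/N)$ by (6). Exchanging the layers proves the statement for columns. ∎

The capacity bound follows at once.

**Theorem 1.** *In the setting above, assume (4) and*

$$
m\le\frac{\min(n,p)}{2(1+\sigma_b^2)\log\min(n,p)}.
$$

*Then any prescribed library pair is a fixed point with high probability.*

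*Proof.* The pair is fixed if all row and column sums of $\tilde W$ are positive. By Lemma 2 with $\lambda=1$ and $z=(1,\dots,1)$, each of these $n+p=O(N)$ conditions fails with probability $o(1/N)$. ∎

For bounded noise the proof of Lemma 2 is shorter still. No truncation is needed, and the second case can be discarded because it has probability $O(L^4/N^2)$. The factor $1/t$ in Lemma 1 is what reaches the threshold itself: without it, the union bound would give only $O(1)$.

### 3.2 Error Correction

Suppose that recall starts from $X_1$ with at most $\rho n$ components flipped, where $0\le\rho<1/2$ is fixed. The flipped positions are chosen independently of the library and the noise. An input to the other layer is handled in the same way.

We may condition on the input $z$. For fixed $j$, the terms $\tilde w_{ji}z_i$ are independent, with mean $z_i$ and second moment $\nu m$. Hence

$$
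E\Big[\sum_i\tilde w_{ji}z_i\Big]\ge(1-2\rho)n,\qquad \mathrm{Var}\Big[\sum_i\tilde w_{ji}z_i\Big]\le\nu mn. \tag{7}
$$

Lemma 2 with $\lambda=1-2\rho$, a union bound and Theorem 1 give the one-pass result. If

$$
m\le(1-2\rho)^2\,\frac{N}{2\nu L},
$$

then with high probability the first update returns $Y_1$, the second returns $X_1$, and the state stays there. The square appears because the mean in (7) is squared in the exponent. It is missing from Lemmas 3 and 4 of [5].

To reach the larger load stated in [5], we let the recall continue. For the noiseless Hopfield network, the benefit of further iterations was studied in [2,12,13]. Our union bound over error sets follows the approach of Komlós and Paturi [12]. The Gaussian comparison in the next proof is standard in proofs of the Hanson–Wright inequality [14].

**Lemma 3.** *Fix $0<\tau\le1$ and let $m\le N/L$. With high probability, for all $1\le k\le N/\sqrt L$, the entries of every $k\times k$ submatrix of $\tilde W$ sum to at most $\tau Nk$.*

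*Proof.* We split the sum into three parts and bound each by $\tau Nk/3$.

*Large noise values.* Call $b_{ji}$ large if $|b_{ji}|>N^{2/5}$. By (4), the probability that some row contains two large values is $O(N^3\cdot N^{-16/5}L^4)=o(1)$.

Next, apply (4) conditionally on $w_{ji}\ne0$, with $u=\tau N/(3|w_{ji}|)\in[\tau L/3,N]$. Since $E[w_{ji}^4]\le3m^2$,

$$
\mathrm{Prob}(|b_{ji}w_{ji}|>\tau N/3)=o(L^2m^2/N^4)=o(N^{-2}).
$$

So, with high probability, the terms $b_{ji}w_{ji}$ with $b_{ji}$ large contribute at most $\tau Nk/3$ to every $k\times k$ submatrix. It remains to treat the matrix $(a_{ji}w_{ji})$, where $a_{ji}=1+b_{ji}\mathbf 1\{|b_{ji}|\le N^{2/5}\}$.

*The signal.* The variables $\xi_{ji}=a_{ji}^2\mathbf 1\{|a_{ji}|>L^{1/8}\}$ lie in $[0,B]$, where $B=4N^{4/5}$. Their mean $\mu$ tends to zero because $b$ has finite variance. From $e^x\le1+2x$ on $[0,1]$ we get $E\exp(\sum_i\xi_{ji}/B)\le e^{2n\mu/B}$, and so

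$$
\mathrm{Prob}\Big(\sum_i\xi_{ji}>2n\mu+N^{9/10}\Big)\le e^{-N^{1/10}/4}.
$$

Take a union bound over the rows, and let $\|\cdot\|$ denote the Frobenius norm. With high probability, every $k\times k$ submatrix $A$ of $(a_{ji})$ with $k\le N/\sqrt L$ satisfies

$$
\|A\|^2\le L^{1/4}k^2+k(2n\mu+N^{9/10})\le\epsilon kN, \tag{8}
$$

where $\epsilon\to0$ is deterministic. Freeze noise for which (8) holds.

The sum to be bounded is $\sum_hy_h^TAx_h$, where $x_h,y_h$ are the library patterns restricted to the chosen columns and rows. The term $h=1$ is at most $k\|A\|\le\sqrt\epsilon\,Nk$, which is below $\tau Nk/3$ for large $N$.

*The crosstalk.* Let $h\ge2$, and let $g$ be an independent standard normal vector. If $\theta^2\|A\|^2\le1/2$, two applications of $\cosh u\le e^{u^2/2}$ give

$$
Ee^{\theta y_h^TAx_h}\le Ee^{\theta y_h^TAg}\le Ee^{\theta^2|Ag|^2/2}=\det(I-\theta^2A^TA)^{-1/2}\le e^{\theta^2\|A\|^2}.
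$$

Choose $\ell=\log(e\max(n,p)/k)$ and $\theta=12\ell/(\tau N)$. Since $k\ell^2=O(N)$ and $\ell=O(L)$, the bound (8) yields

$$
\theta^2\|A\|^2=O(\epsilon),\qquad m\theta^2\|A\|^2=O(\epsilon k\ell).
$$

The terms are independent for different $h$. So, for large $N$,

$$
\mathrm{Prob}\Big(\sum_{h\ge2}y_h^TAx_h>\tau Nk/3\Big)\le e^{-4k\ell+O(\epsilon k\ell)}\le e^{-3k\ell}.
$$

There are $\binom nk\binom pk\le e^{2k\ell}$ submatrices of size $k$, and $e^{-\ell}\le L^{-1/2}$. The total failure probability is at most $\sum_{k\ge1}L^{-k/2}=o(1)$. ∎

**Theorem 2.** *In the setting of Section 3.1, assume (4). Fix $0<\gamma<1$ and $0\le\rho<1/2$, and let $m\le\gamma N/(2\nu L)$. Start from a prescribed library pattern with at most a fraction $\rho$ of its components flipped, at positions independent of the library and the noise. With high probability, the iteration (2) reaches the corresponding library pair and stays there.*

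*Proof.* Put $\tau=1-\sqrt\gamma$. The following three statements hold together with high probability.

1. Every row and column sum of $\tilde W$ exceeds $\tau N$. This is Lemma 2 with $\lambda=\sqrt\gamma$ and a union bound.
2. For $1\le k\le N/\sqrt L$, every $k\times k$ submatrix has sum at most $\tau Nk/2$. This is Lemma 3.
3. The first update leaves at most $N/\sqrt L$ errors. Indeed, (7) and Chebyshev's inequality bound the error probability of each neuron by $O(1/L)$, and Markov's inequality applies to the number of errors.

Suppose that one layer is wrong exactly on a set $J$ of size $k$, where $1\le k\le N/\sqrt L$. The input to a neuron of the other layer is its row or column sum, minus twice the sum of its weights to $J$. If this neuron is wrong after the update, its input is nonpositive. By statement 1, its weights to $J$ then sum to more than $\tau N/2$. Having $k$ such neurons would contradict statement 2.

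Thus the number of errors strictly decreases at each update until it is zero. By statement 1, it then remains zero in both layers. ∎

For $0<\rho<1/2$, the choice $\gamma=1-2\rho$ gives the error correction bound of [5]:

$$
m<\frac{(1-2\rho)\min(n,p)}{2(1+\sigma_b^2)\log\min(n,p)}.
$$

For $\rho=0$, that bound is Theorem 1.

## 4 Necessity of the Tail Condition

When (4) fails, a single corrupted weight can outweigh the whole signal.

**Proposition 1.** *Let $b$ be symmetric with finite variance, and suppose that (4) fails. Let $p=\lceil rn\rceil$ and $cN/L\le m\le N/L$, with $r>0$ and $0<c<1$ fixed. Along a sequence of dimensions, the probability that $(X_1,Y_1)$ is not a fixed point stays bounded away from zero.*

*Proof.* There are $\delta>0$ and arbitrarily large $u$ with $\mathrm{Prob}(|b|>u)\ge\delta u^{-4}\log^2u$. For these $u$, take $n=\lfloor u^2/\log u\rfloor$. Then $np\,\mathrm{Prob}(|b|>u)\ge r\delta-o(1)$. So, with probability bounded away from zero, some $|b_{ji}|$ exceeds $u$. Condition on the absolute values of all the noise variables, and select such an entry.

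Since $u^2\sim\frac12n\log n$, we have $u\sqrt m\ge c'n$ for a constant $c'>0$. The central limit theorem, applied to $w_{ji}/\sqrt m$ at the fixed level $3/c'$, shows that $u|w_{ji}|>3n$ with probability bounded away from zero. By Chebyshev's inequality, $\sum_{i'}w_{ji'}\le2n$ with high probability. Condition also on a library with both properties.

The signs of the nonzero noise variables are still independent and fair. With probability at least $1/4$, therefore,

$$
b_{ji}w_{ji}<-3n\qquad\text{and}\qquad\sum_{i'\ne i}b_{ji'}w_{ji'}\le0 .
$$

Neuron $j$ then receives a negative input and flips. ∎

Recall cannot settle on a pair that is not a fixed point, so (4) is necessary for both theorems. For example, the density $\frac32(1+|u|)^{-4}$ is symmetric with variance one, and so meets the assumptions of [5]. Its tail is $\mathrm{Prob}(|b|>u)=(1+u)^{-3}$, and the conclusion of (1) fails for it.

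## 5 Conclusion

We have proved the capacity bound of Leung, Sum and Wong for random library pairs and layers of comparable size. The proof consists of one inequality for random signs, a fourth-moment estimate and a union bound. Among independent, identically distributed symmetric noises of finite variance, the bound holds exactly for those satisfying (4). The same is true of their error correction bound, when the input errors are placed independently of the network and the recall is iterated. As in the derivation of [5], the bounds on $m$ are sufficient conditions for one prescribed pair. We have not proved matching upper bounds on $m$.
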